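# Hard Clusterings from Low-Rank Powers of Count Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Brown model, the word–context matrix keeps its low rank when its entries are raised to any power. This work proves converses. If arbitrarily large powers of a matrix have latent class models with $m$ states, then the matrix is generated by $\lceil\log_2 m\rceil$ levels of nested hard clustering, with $m$ classes per split. The hidden state thus becomes a function of the word–context pair, and the worst-case number of states this requires is $m^{\Theta(\log m)}$. If the exponents are confined to a bounded interval, or if only the rank is preserved, then $2^{O(\sqrt m\log m)}$ states suffice. In that case a quasi-polynomial bound holds if and only if the log-rank conjecture is true.

## 1 Introduction

Spectral word embeddings improve markedly when co-occurrence counts are raised to a power before the singular value decomposition (SVD) is taken. An entrywise power usually destroys low rank, so this step needs a justification. Stratos et al. (2015) supplied one for canonical correlation analysis (CCA): under the hidden Markov model (HMM) of Brown et al. (1992), every power of the CCA matrix factors through the same word classes. Their argument uses the assumption that each word has a single hidden state. Is some hard clustering of this kind necessary? Which models survive power transformations?

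In this paper, we show that they are the *unambiguous* models, in which a word and its context together determine the state. Making a model unambiguous can take additional states. We bound their number independently of the vocabulary size and of the entries of the matrix.

For unbounded sets of exponents, we determine this number up to a constant factor in its logarithm (Theorem 4.1). The main step is a structure theorem for matrices that factor through few states both as a sum of products and as a maximum of products (Theorem 4.2). It extends a theorem of Lovász and Saks (1993) from 0/1 matrices to all nonnegative matrices.

We also treat bounded sets of exponents, such as the interval $(0,1]$ from which they are chosen in practice. Here we show that the problem for real matrices reduces to the problem for 0/1 matrices (Theorem 5.1). As a result, a quasi-polynomial converse is equivalent to the log-rank conjecture of communication complexity. All our results concern exact, population-level matrices.

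## 2 Notation

Matrices are finite, with rows indexed by words $w$ and columns by contexts $c$. For $a>0$, the entrywise power of a nonnegative matrix $M$ is $M^{\langle a\rangle}$. A *rectangle* is a set $A\times B$ of positions, and $M[A,B]$ is the corresponding submatrix. A dot stands for all rows or all columns. The all-ones matrix is $\mathbf 1$, the entrywise product is $\circ$, and $\log$ has base 2. We will use Frobenius's rank inequality in the form

$$\operatorname{rank}M[A,\cdot]+\operatorname{rank}M[\cdot,B]\le \operatorname{rank}M+\operatorname{rank}M[A,B].\tag{1}$$

## 3 Background in latent class models

### 3.1 Unambiguous models

An *$m$-state model* for a nonnegative matrix $M$ is a decomposition

$$M_{w,c}=\sum_{h=1}^m u_h(w)\,v_h(c),\qquad u_h,v_h\ge0.\tag{2}$$

After normalization, this says that the word and the context are independent given a hidden state $h$. The word–context matrix of an $m$-state HMM has this form for every window size. The CCA matrix differs from it by positive row and column scalings, which affect none of the notions below.

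In a Brown model, each $w$ has only one state with $u_h(w)>0$. We consider a weaker condition.

**Assumption 3.1** (Unambiguity)**.** *For each pair $(w,c)$, at most one term of (2) is nonzero.*

Let $\operatorname{ur}(M)$ be the least number of states in an unambiguous model for $M$. Equivalently, it is the least number of rectangles that partition the support of $M$ and on each of which $M$ has rank one. The second definition makes sense over any field. Powers preserve supports and rank-one rectangles, so

$$\operatorname{ur}(M^{\langle a\rangle})=\operatorname{ur}(M)\qquad\text{for all }a>0.\tag{3}$$

In particular, every power of $M$ has a model with $\operatorname{ur}(M)$ states. This is the calculation behind Lemma A.1 of Stratos et al. (2015).

Repeated clustering produces unambiguous models. We say that $M$ has a *nested Brown model* of width $m$ and depth $d$ if one of the following holds:

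- $\operatorname{rank}M\le1$.
- $d\ge1$, and either the rows or the columns can be partitioned into at most $m$ classes whose submatrices have nested Brown models of width $m$ and depth $d-1$.

In this case $\operatorname{ur}(M)\le m^d$, and the same partitions serve for every power of $M$. A Brown model has depth one.

### 3.2 The converse problem

For $S\subseteq(0,\infty)$, define

$$\mathcal U_S(m):=\sup\{\operatorname{ur}(M): M^{\langle a\rangle}\text{ has an $m$-state model for every }a\in S\}.$$

The supremum ranges over matrices of all sizes, and the models for different exponents may be unrelated. Two observations explain this formulation.

**Observation 1.** The Brown assumption itself cannot be deduced. Take the $n\times2$ matrix with rows $(1,w)$, and form its direct sum with its transpose. The result has $\operatorname{ur}=4$. Yet it has at least $n$ pairwise non-proportional rows, and as many such columns.

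**Observation 2.** A few exponents need not suffice. Let $M_{w,c}=(w+c)^6$ for $1\le w,c\le n$. By the binomial theorem, its powers $a=1,\frac23,\frac12$ have models with $7$, $5$ and $4$ states. No $2\times2$ submatrix is singular, so $\operatorname{ur}(M)=n$.

### 3.3 The case of 0/1 matrices

Powers leave a 0/1 matrix unchanged. Let $\Lambda(r)$ be the largest value of $\operatorname{ur}(F)$ over 0/1 matrices $F$ of rank at most $r$.

The *log-rank conjecture* (Lovász and Saks, 1993) asserts that the deterministic communication complexity of $F$ is polylogarithmic in its rank. That complexity lies between $\log\operatorname{ur}(F)$ and $O(1+\log^2\operatorname{ur}(F))$ (Yannakakis, 1991). The conjecture is therefore equivalent to $\Lambda$ being *quasi-polynomial*, meaning $\log\Lambda(r)\le(\log r)^{O(1)}$ for large $r$. The identity matrix and the $O(\sqrt r)$ communication bound of Sudakov and Tomon (2023) give

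$$r\le\Lambda(r)\le2^{O(\sqrt r)}.\tag{4}$$

## 4 Using large powers for clustering

### 4.1 Nested clustering

**Theorem 4.1.** *Let $S\subseteq(0,\infty)$ be unbounded. If $M^{\langle a\rangle}$ has an $m$-state model for every $a\in S$, then $M$ has a nested Brown model of width $m$ and depth $\lceil\log m\rceil$. Moreover,*

$$m^{\Omega(\log m)}\le\mathcal U_S(m)\le m^{\lceil\log m\rceil}.$$

The lower bound also shows that logarithmic depth is necessary whenever the width is polynomial in $m$.

As $a\to\infty$, the hypothesis yields a *max-times factorization* with $m$ terms:

$$M_{w,c}=\max_{1\le h\le m}u_h(w)\,v_h(c),\qquad u_h,v_h\ge0.\tag{5}$$

This alone does not bound $\operatorname{ur}(M)$, because the set on which a given term wins need not be a rectangle. The next theorem shows that low rank removes the obstacle.

**Theorem 4.2.** *A matrix of rank $r\ge1$ with a max-times factorization of $m$ terms has a nested Brown model of width $m$ and depth $\lceil\log r\rceil$.*

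The proof attaches a weight $\lambda_h$ to each state. Words choose states that maximize $\lambda_hu_h(w)$, and contexts choose states that maximize $v_h(c)/\lambda_h$. When the two choices agree, the chosen state wins in (5). A fixed-point argument finds weights for which every word class, or every context class, has about half the original rank. Appendix A proves Theorem 4.2 and the upper bound in Theorem 4.1. The lower bound is in Section 7.

### 4.2 Spectral recovery

Take an exact rank-$r$ SVD of $M$. The rank of $M[A,\cdot]$ is the dimension spanned by the embeddings of the words in $A$. The first split in the proof of Theorem 4.2 therefore places either the word embeddings or the context embeddings on $m$ subspaces of dimension at most $\lceil r/2\rceil$. Under a Brown model, lines suffice. Figure 1 finds such subspaces without knowing any latent model.

> **NESTED-CLUSTER**
>
> **Input:** matrix $M$, width $m$
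>
> **Output:** a nested Brown model for $M$
>
> 1. Set $r\leftarrow\operatorname{rank}M$. If $r\le1$, stop.
> 2. Start with $m$ zero subspaces. While some row lies in none of them, branch on which subspace to enlarge by that row. Discard a branch when a dimension exceeds $\lceil r/2\rceil$.
> 3. If every branch is discarded, perform step 2 on the columns.
> 4. On a successful branch, assign each row (or column) to a subspace containing it, and recurse on each class.

Figure 1: Recovering the nested clustering.

**Proposition 4.1.** *For a matrix as in Theorem 4.2 with at most $n$ rows and columns, NESTED-CLUSTER returns a model of width $m$ and depth $\lceil\log r\rceil$ in $m^{O(mr)}n^{O(1)}$ arithmetic operations.*

## 5 Using small powers for clustering

When $S$ is bounded, the limit that gives (5) is unavailable. The following theorem needs only a bound on the rank.

**Theorem 5.1.** *There is an absolute constant $\kappa$ with the following property. Let $r\ge2$ and let $M$ be nonnegative. If $\operatorname{rank}M^{\langle a\rangle}\le r$ for at least $(r+1)!$ distinct values $a>0$, then*

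$$\operatorname{ur}(M)\le\min\left\{2^{\kappa\sqrt r\log r},\ \Lambda(r^\kappa)^{\kappa\log r}\right\}.$$

The proof is in Appendix B. Its main difficulty is that $M$ may have arbitrarily many distinct entries. We split $M$ into $r^2$ pieces and replace the entries of each piece by powers of one variable, with exponents of only $r^{O(1)}$ bits. Reducing these exponents modulo a small prime then gives a 0/1 matrix of small rank.

The hypothesis can be tested with one SVD. Each minor of $M^{\langle a\rangle}$ vanishes either for all $a$ or for finitely many. Hence the rank at a uniformly random $a\in(0,1]$ almost surely equals the maximum rank over all $a>0$.

The conclusion can also be put in nested form. An unambiguous model is a max-times factorization, so Theorem 4.2, applied to a power of rank at most $r$, gives width $\operatorname{ur}(M)$ and depth $\lceil\log r\rceil$.

**Corollary 5.1.** *Let $S\subseteq(0,\infty)$ be infinite and bounded. For $m\ge2$,*

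$$\Lambda(\lfloor m/2\rfloor)\le\mathcal U_S(m)\le\min\left\{2^{\kappa\sqrt m\log m},\ \Lambda(m^\kappa)^{\kappa\log m}\right\}.$$

*In particular, $\mathcal U_S$ is quasi-polynomial if and only if the log-rank conjecture holds.*

The upper bound follows from Theorem 5.1, since a matrix with an $m$-state model has rank at most $m$. The lower bound is in Section 7. Theorem 4.1 and Corollary 5.1 together cover every infinite set of exponents.

## 6 Related work

The closest converses that we know require additional structure. Jain (2020) shows that if a nonnegative matrix is positive semidefinite, then the rank of its large powers is the number of its distinct column directions. This gives a Brown model, and Observation 1 shows that the conclusion fails for general symmetric matrices. Bell and Smertnig (2021) prove that a weighted automaton over a field has an unambiguous equivalent exactly when inverting its nonzero values gives another rational series. Their theorem concerns series on strings, whereas we give explicit bounds for arbitrary finite matrices.

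For a 0/1 matrix, (5) amounts to a cover of the ones by rectangles, and Theorem 4.2 becomes essentially the bound of Lovász and Saks (1993). In general, the least $m$ in (5) is the Barvinok rank of Develin et al. (2005) in multiplicative notation. The classes in our proof are the "types" of Develin and Sturmfels (2004), and balancing them by a fixed-point theorem follows a familiar pattern in equilibrium theory (Gale, 1984).

The first bound in Theorem 5.1 extends the bound of Lovett (2016) beyond 0/1 matrices. On 0/1 matrices themselves, (4) is better by a logarithmic factor in the exponent. Other equivalent forms of the log-rank conjecture appear in Singer and Sudan (2021) and Hambardzumyan et al. (2025). Our form puts no restriction on the number of distinct entries in a row or column. Finally, a nested Brown model is a protocol in which two players output multiplicative shares of $M_{w,c}$. Fontes et al. (2023) study the analogous model with XOR shares and prove rank lower bounds for it.

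## 7 Extremal examples

Both lower bounds use $M=\mathbf 1+\epsilon F$, where $F$ is a 0/1 matrix and $\epsilon>0$. Its powers are

$$M^{\langle a\rangle}=\mathbf 1+\eta F,\qquad\eta=(1+\epsilon)^a-1.\tag{6}$$

A positive rank-one matrix $uv^\top$ takes at least three values unless $u$ or $v$ is constant. So every rank-one rectangle of $M$ splits into one rectangle of zeros of $F$ and one rectangle of ones, either of which may be empty. Hence

$$\operatorname{ur}(M)\ge\max\{\operatorname{ur}(F),\operatorname{ur}(\mathbf 1-F)\}.\tag{7}$$

### 7.1 Unbounded exponents

**Lemma 7.1** (Pabbaraju (2026))**.** *For every large $k$, there is a 0/1 matrix whose ones can be partitioned into $2^{O(k)}$ rectangles, while covering its zeros takes $2^{\Omega(k^2)}$ all-zero rectangles.*

Let $F$ be this matrix, with $k=\Theta(\log m)$ chosen so that $\operatorname{ur}(F)<m$. By (6), every power of $\mathbf 1+F$ has an $m$-state model. By (7), $\operatorname{ur}(\mathbf 1+F)\ge m^{\Omega(\log m)}$. This proves the lower bound in Theorem 4.1.

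### 7.2 Bounded exponents

Let $r=\lfloor m/2\rfloor$, and let $F=\sum_{h=1}^ry_hz_h^\top$ be a 0/1 matrix with $\operatorname{ur}(F)=\Lambda(r)$. With $\tau=\sqrt{r\eta}$, we have

$$1+\eta F_{w,c}=\frac1{2r}\sum_{h=1}^r\sum_{s=\pm1}\big(1+s\tau y_h(w)\big)\big(1+s\tau z_h(c)\big).$$

Since $S$ is bounded, a sufficiently small $\epsilon$ makes all these factors positive for every $a\in S$. Each such power then has a $2r$-state model, and (7) gives the lower bound in Corollary 5.1.

## 8 Conclusion

A count matrix stays low-rank under power transformations exactly when it has a model with boundedly many states in which the observed pair determines the state. For unbounded exponents, the worst-case number of states is $m^{\Theta(\log m)}$. For bounded exponents we have not determined it, and deciding whether it is quasi-polynomial would settle the log-rank conjecture. It would be useful to find versions of these results that tolerate sampling noise, and a recovery algorithm that is polynomial in $m$.

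## A Proof of Theorems 4.1 and 4.2

We start with the standard passage from sums to maxima.

**Lemma A.1.** *If $M^{\langle a\rangle}$ has an $m$-state model for arbitrarily large $a$, then $M$ has a factorization (5).*

*Proof.* Take a model of $M^{\langle a\rangle}$, and let $u_h,v_h$ be the entrywise $a$-th roots of its factors. Then

$$m^{-1/a}M_{w,c}\le\max_hu_h(w)v_h(c)\le M_{w,c}.$$

Rescale each pair so that $\|u_h\|_\infty=\|v_h\|_\infty$, setting both vectors to zero if one is zero. These norms are at most $(\max_{w,c}M_{w,c})^{1/2}$. A convergent subsequence as $a\to\infty$ gives (5). □

Let $\Delta=\{\lambda\in\mathbb R^m:\lambda\ge0,\ \sum_h\lambda_h=1\}$.

**Lemma A.2** (Knaster et al. (1929))**.** *Let $K_1,\dots,K_m\subseteq\Delta$ be closed. If every $\lambda\in\Delta$ belongs to some $K_h$ with $\lambda_h>0$, then the sets $K_h$ have a common point.*

We use this to construct one level of the clustering.

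**Lemma A.3.** *Let $M$ have rank $r\ge2$ and satisfy (5). Then its rows or its columns can be partitioned into at most $m$ classes, each of rank at most $\lceil r/2\rceil$.*

*Proof.* Replace the zero coordinates of $u_h,v_h$ by a positive number, obtaining $u'_h,v'_h$. Choose the number so small that every product $u'_h(w)v'_h(c)$ involving a replaced coordinate is less than every positive entry of $M$. Then

$$h\in\arg\max_g u'_g(w)v'_g(c)\quad\Longrightarrow\quad M_{w,c}=u_h(w)v_h(c).\tag{8}$$

Indeed, if $M_{w,c}=0$, all the original products vanish. Otherwise the maximum is at least $M_{w,c}$, so it involves no replaced coordinate and equals $M_{w,c}$.

For $\lambda\in\Delta$, define

$$A_h(\lambda):=\{w:\lambda_hu'_h(w)=\max_g\lambda_gu'_g(w)\},$$

$$K_h:=\{\lambda\in\Delta:\operatorname{rank}M[A_h(\lambda),\cdot]>\lceil r/2\rceil\}.$$

The sets $A_h(\lambda)$ cover the rows. Since the vectors $u'_g$ are positive, $A_h(\lambda)$ is empty when $\lambda_h=0$. Thus $\lambda\in K_h$ implies $\lambda_h>0$. Each $K_h$ is closed: it is the finite union of the closed sets $\{\lambda:A\subseteq A_h(\lambda)\}$ over row sets $A$ of rank greater than $\lceil r/2\rceil$.

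If some $\lambda$ lies in no $K_h$, assign each row to one of the sets $A_h(\lambda)$ containing it. This gives the required partition.

Otherwise Lemma A.2 provides a point $\lambda$ in every $K_h$. All its coordinates are positive, so we can cover the columns by

$$B_h:=\{c:v'_h(c)/\lambda_h=\max_gv'_g(c)/\lambda_g\}.$$

On $A_h(\lambda)\times B_h$, the state $h$ maximizes both factors of

$$u'_g(w)v'_g(c)=\big(\lambda_gu'_g(w)\big)\big(v'_g(c)/\lambda_g\big).$$

By (8), $M$ has rank at most one there. Now (1) gives, for every $h$,

$$\operatorname{rank}M[\cdot,B_h]\le r+1-(\lceil r/2\rceil+1)=\lfloor r/2\rfloor.$$

Assign each column to one of the sets $B_h$ containing it. □

*Proof of Theorem 4.2.* Submatrices inherit (5). After $\lceil\log r\rceil$ rounds of Lemma A.3, every submatrix has rank at most one. □

*Proof of the upper bound in Theorem 4.1.* Assume $M\ne0$ and fix $a\in S$. The matrix $M^{\langle a\rangle}$ has rank at most $m$. Raising the factors from Lemma A.1 to the power $a$ gives it a max-times factorization with $m$ terms. Theorem 4.2 provides a nested Brown model, whose partitions also serve for $M$. □

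*Proof of Proposition 4.1.* Lemma A.3 applies in every recursive call. On the side that it partitions, the branch that follows its partition is never discarded. Each branching increases a dimension, so the search has depth $O(mr)$ and degree $m$. There are $m^{O(\log r)}$ calls. □

## B Proof of Theorem 5.1

We work over the field $\mathbb Q(t)$. An element is *pure* if it is $0$ or $t^x$ with $x\in\mathbb Z$. A vector or matrix is pure if its entries are. For a finite set $D\subset\mathbb Z$, write

$$D(b):=\Big\{\sum_{d\in D}e_dd:\ e_d\in\mathbb Z,\ \sum_d|e_d|\le b\Big\}.$$

Call two matrices *equivalent* if they have the same support and the following holds for each $k\le r+1$: two lists of $k$ positions in the support have equal products in one matrix exactly when they do in the other. Taking $k=2$ shows that equivalent matrices have the same value of $\operatorname{ur}$.

Say that a minor *cancels* if each nonzero product in its permutation expansion occurs equally often with each sign. Equivalence preserves the cancellation of minors of order $r+1$. A minor of a pure matrix vanishes exactly when it cancels.

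**Lemma B.1.** *The matrix $M$ of Theorem 5.1 is equivalent to a pure matrix of rank at most $r$.*

*Proof.* A minor of $M^{\langle a\rangle}$ of order $r+1$ has the form $\sum_gn_gg^a$, with at most $(r+1)!$ distinct bases $g>0$. By Rolle's theorem, such a sum has fewer than $(r+1)!$ zeros unless every $n_g$ is zero. Hence all these minors of $M$ cancel.

The positive entries of $M$ generate a finitely generated, torsion-free multiplicative group, which is isomorphic to some $\mathbb Z^q$. An integer linear form avoiding finitely many hyperplanes gives a homomorphism $\psi$ to $\mathbb Z$ that is injective on products of at most $r+1$ positive entries. Replace each positive entry $g$ by $t^{\psi(g)}$. □

Next, we split the rows into parts whose exponents are controlled by few integers.

**Lemma B.2.** *Let $N\ne0$ be pure of rank at most $r$, with row space $V$ and column basis $J_0$. There are a set $D$ of at most $2r^3$ integers and a decomposition $N=N_1+\dots+N_r$ such that:*

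1. *The $N_i$ are pure, have disjoint supports, and have all their rows in $V$.*
2. *Within any row of $N_i[\cdot,J_0]$, the exponents of any two nonzero entries differ by an element of $D(4r^3)$.*

*Proof.* Let $\sigma$ be the field endomorphism $f(t)\mapsto f(t^2)$. We first check that $f$ is pure exactly when $\sigma f=f^2$. Pure elements satisfy this equation. Conversely, for $f\ne0$ the equation gives $\operatorname{ord}_{\zeta^2}f=2\operatorname{ord}_\zeta f$ at every complex $\zeta\ne0$. Choosing $\zeta$ to maximize $|\operatorname{ord}_\zeta f|$ shows that all these orders vanish. Thus $f=\alpha t^x$, and $\alpha=\alpha^2$ forces $\alpha=1$.

Let $(v_i)_{i\in I_0}$ be rows of $N$ that form a basis of $V$. They satisfy $\sigma v_i=v_i\circ v_i$. Hence, for every $v\in V$, the vector $\sigma v-v\circ v$ lies in the span of the products $v_i\circ v_{i'}$. This span has dimension at most $r^2$, so restriction to some set of at most $r^2$ coordinates is injective on it. Add $J_0$ to this set to obtain $J$, with $|J|\le2r^2$. Then

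$$v\in V\text{ and }v|_J\text{ is pure}\quad\Longrightarrow\quad v\text{ is pure}.\tag{9}$$

Let $D$ be the set of exponents in $N[I_0,J]$, so that $|D|\le2r^3$. By Cramer's rule, a vector $z$ on $J$ extends to a vector of $V$ exactly when

$$p\,z_j=\sum_{l\in J_0}p_{l,j}\,z_l\qquad\text{for all }j\in J\setminus J_0.\tag{10}$$

Here $p=\det N[I_0,J_0]$, and $p_{l,j}$ is the same determinant with column $l$ replaced by column $j$. These are Laurent polynomials with exponents in $D(r)$.

Fix a row $v$ of $N$. Form a graph on $J\cap\operatorname{supp}v$ by joining two positions when their exponents in $v$ differ by an element of $D(2r)$. When $z=v|_J$, terms of (10) from different connected components share no power of $t$. So, for each component $\Gamma$, the vector that equals $v$ on $\Gamma$ and zero on $J\setminus\Gamma$ also satisfies (10). Its extension $v^\Gamma\in V$ is pure by (9).

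We have $v=\sum_\Gamma v^\Gamma$, because the two sides agree on $J_0$. Setting $t=1$ in this identity shows that the $v^\Gamma$ have disjoint supports. They are therefore linearly independent, and there are at most $r$ of them. Place them in the corresponding rows of $N_1,\dots,N_r$, padding with zero rows. Two positions in one component are joined by a path of length less than $2r^2$, which gives property 2. □

Applying this to both rows and columns lets us shorten all the exponents.

**Lemma B.3.** *Let $N$ be pure of rank at most $r$. There are at most $r^2$ pure matrices $P_j$ of rank at most $r$ such that $\operatorname{ur}(N)\le\sum_j\operatorname{ur}(P_j)$ and every exponent in every $P_j$ has absolute value at most $2^\ell$, where $\ell=r^{O(1)}$.*

*Proof.* The quantity $\operatorname{ur}$ is subadditive over summands with disjoint supports. It is unchanged when rows or columns are scaled by powers of $t$.

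Apply Lemma B.2 and fix a nonzero summand. Scale its rows to obtain a matrix $N'$ whose exponents in the columns $J_0$ lie in $D(4r^3)$. Since the rows of $N'$ lie in $V$, it has a column basis $J_1\subseteq J_0$. Let $I_1$ be a row basis and put $Q=N'[I_1,J_1]$.

Apply Lemma B.2 to the transpose of $N'$ with the basis $I_1$. This gives a set $D'$ and splits $N'$ into $r$ summands whose columns lie in the column space of $N'$. Fix one summand $P$, and scale its columns so that the exponents of $P[I_1,\cdot]$ lie in $D'(4r^3)$. Then $P$ has rank at most $r$, and

$$\det(Q)\,P=N'[\cdot,J_1]\,\operatorname{adj}(Q)\,P[I_1,\cdot].$$

The exponents of $\det Q\ne0$ lie in $D(4r^4)$. Those on the right lie in $D(4r^4)+D'(4r^3)$. Hence every exponent of $P$ lies in $(D\cup D')(12r^4)$.

List $D\cup D'$ as a vector $d\in\mathbb Z^q$, where $q\le4r^3$. Write each exponent of $P$ as $e_{w,c}^\top d$, with $e_{w,c}$ integral and $\|e_{w,c}\|_1\le12r^4$. Frank and Tardos (1987) show that for each integer $H\ge1$ there is $\bar d\in\mathbb Z^q$ with

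$$\|\bar d\|_\infty\le2^{4q^3}(H+1)^{q(q+2)}$$

such that $e^\top d$ and $e^\top\bar d$ have the same sign, zero included, for all integer vectors $e$ with $\|e\|_1\le H$. Take $H=24r^4(r+1)$ and replace each exponent by $e_{w,c}^\top\bar d$. The new matrix is equivalent to $P$, so it has rank at most $r$ and the same value of $\operatorname{ur}$. Its exponents satisfy the stated bound. □

We now find large rank-one rectangles. Step 2 below is an argument of Gavinsky and Lovett (2014), and the rounding in Step 4 follows Lovett (2016) and Rothvoss (2014).

**Lemma B.4.** *Let $2\le k\le r$. Let $N=(t^{x_{w,c}})$ have no zero entries and rank at most $k$, with $|x_{w,c}|\le2^\ell$ for $\ell$ as in Lemma B.3. Then $N$ has a rank-one rectangle containing at least a fraction $\delta_k$ of its entries, where*

$$1/\delta_k\le\min\{2^{O(\sqrt k\log k)},\ 8r\,\Lambda(r^{O(1)})\}.$$

*Proof.* Let $\mu$ be the uniform measure on positions, and let $N(\theta)$ be the value of $N$ at $t=e^{i\theta}$. This complex matrix has rank at most $k$.

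*Step 1: normalization.* By Cauchy–Schwarz, the singular values $s_j$ of $N(\theta)$ satisfy $\sum_js_j^4\ge(\sum_js_j^2)^2/k$. Expanding both sides as traces gives

$$\mathbf E_{w,w',c,c'}\Big[e^{i\theta(x_{w,c}-x_{w',c}-x_{w,c'}+x_{w',c'})}\Big]\ge1/k.$$

Averaging over $\theta\in[0,2\pi]$ shows that the integer in parentheses vanishes with probability at least $1/k$. Fix $w',c'$ for which this remains true, and replace $x_{w,c}$ by that integer. This only scales rows and columns. Now $|x_{w,c}|\le2^{\ell+2}$, and the set $Z:=\{(w,c):x_{w,c}=0\}$ has $\mu(Z)\ge1/k$.

*Step 2: removing errors.* Put $\varepsilon=1/(4k+4)$ and

$$f(R):=\mu(R\cap Z)-\mu(R\setminus Z)/\varepsilon.$$

Suppose a rectangle $R$ has $f(R)>0$. The matrix $N-\mathbf 1$ has rank at most $k+1$ and is nonzero on at most a fraction $\varepsilon$ of $R$. Within $R$, keep the rows in which this fraction is at most $2\varepsilon$. At least half the rows remain, and some $k+1$ or fewer of them span the others. Delete the columns in which a spanning row is nonzero. At least half the columns remain, and $N=\mathbf 1$ on what is left. We obtain a rank-one rectangle of measure at least $\mu(R)/4\ge f(R)/4$.

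*Step 3: reduction to a 0/1 matrix.* A nonzero $x_{w,c}$ has at most $\ell+2$ prime divisors. So among the first $\lceil2k(\ell+2)/\varepsilon\rceil$ primes there is a prime $p$ for which $Z_p:=\{(w,c):p\mid x_{w,c}\}$ satisfies $\mu(Z_p\setminus Z)\le\varepsilon/(2k)$. Thus $f(Z_p)\ge1/(2k)$, and $p=r^{O(1)}$ by Chebyshev's bound.

The indicator matrix of $Z_p$ is $p^{-1}\sum_{j=0}^{p-1}N(2\pi j/p)$, which has rank at most $pk$. Hence $Z_p$ can be partitioned into at most $\Lambda(pk)$ rectangles. Since $f$ is additive, one of them has $f(R)\ge1/(2k\Lambda(pk))$. Step 2 gives the second bound.

*Step 4: the unconditional bound.* By John's theorem, a real matrix of rank at most $\rho$ with entries in $[-1,1]$ can be written as $(\sqrt\rho\,y_w^\top z_c)$ with Euclidean norms $\|y_w\|,\|z_c\|\le1$ (Linial et al., 2007). The matrices $(\cos\theta x_{w,c})$ have rank at most $2k$. For an integer $L>2^{\ell+2}$, their average over $\theta=2\pi j/L$, $0\le j<L$, is the indicator of $Z$.

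Concatenate the corresponding vectors, scale them by $L^{-1/2}$, and pad them with mutually orthogonal coordinates. This gives unit vectors with $y_w^\top z_c=\gamma:=(2k)^{-1/2}$ on $Z$ and $y_w^\top z_c=0$ elsewhere.

Draw $T$ independent standard Gaussian vectors. Let $R$ consist of the rows and columns whose vectors have nonnegative inner product with all of them. A position lies in $R$ with probability $\big(\frac14+\frac1{2\pi}\arcsin y_w^\top z_c\big)^T$. Therefore

$$\mathbf E[f(R)]\ge4^{-T}\Big(\frac{(1+2\gamma/\pi)^T}{k}-\frac1\varepsilon\Big).$$

For a suitable $T=O(\sqrt k\log k)$, this is at least $4^{-T}$. Step 2 gives the first bound. □

It remains to apply the rank-halving method of Nisan and Wigderson (1995).

*Proof of Theorem 5.1.* Apply Lemmas B.1 and B.3. Setting $t=1$ shows that the support of each $P_j$ is a 0/1 matrix of rank at most $r$. Partition it into at most $\Lambda(r)$ rectangles. We are left with at most $r^2\Lambda(r)$ pure matrices without zeros.

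Delete repeated rows and columns, which does not change $\operatorname{ur}$. A row is determined by its entries in a column basis, and a column by its entries in a row basis. Each matrix therefore has at most $n:=(2^{\ell+1}+1)^r$ rows and columns, where $\ln n=r^{O(1)}$.

Let $N$ be a submatrix of one of them, of rank at most $k$, where $2\le k\le r$. Initially call all its rows and columns active. While both sides have active elements, use Lemma B.4 to find a rank-one rectangle $A\times B$ in the active submatrix. By (1), one of $N[A,\cdot]$ and $N[\cdot,B]$ has rank at most $\lceil k/2\rceil$. Deactivate $A$ or $B$ accordingly.

Each step removes at least a fraction $\delta_k$ of the active elements on one side. The side exhausted first is thus partitioned into at most $1+\delta_k^{-1}\ln n$ classes, each of rank at most $\lceil k/2\rceil$. Recursing with $k_j=\lceil r/2^j\rceil$ gives

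$$\operatorname{ur}(M)\le r^2\Lambda(r)\prod_{j=0}^{\lceil\log r\rceil-1}\frac{r^{O(1)}}{\delta_{k_j}}.$$

The first bound of Lemma B.4, together with (4) and $\sum_j\sqrt{k_j}=O(\sqrt r)$, shows that this is at most $2^{O(\sqrt r\log r)}$. The second bound, together with $\Lambda(r)\ge r$, shows that it is at most $\Lambda(r^{O(1)})^{O(\log r)}$. □

## References

Jason Bell and Daniel Smertnig. 2021. Noncommutative rational Pólya series. *Selecta Mathematica*, 27.

Peter F. Brown, Peter V. deSouza, Robert L. Mercer, Vincent J. Della Pietra, and Jenifer C. Lai. 1992. Class-based n-gram models of natural language. *Computational Linguistics*, 18(4):467–479.

Mike Develin, Francisco Santos, and Bernd Sturmfels. 2005. On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*, MSRI Publications 52.

Mike Develin and Bernd Sturmfels. 2004. Tropical convexity. *Documenta Mathematica*, 9:1–27.

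Lila Fontes, Sophie Laplante, Mathieu Laurière, and Alexandre Nolin. 2023. The communication complexity of functions with large outputs. arXiv:2304.00391.

András Frank and Éva Tardos. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1):49–65.

David Gale. 1984. Equilibrium in a discrete exchange economy with money. *International Journal of Game Theory*, 13:61–64.

Dmitry Gavinsky and Shachar Lovett. 2014. En route to the log-rank conjecture: New reductions and equivalent formulations. In *Proceedings of ICALP*.

Lianna Hambardzumyan, Shachar Lovett, and Morgan Shirley. 2025. The log-rank conjecture: New equivalent formulations. arXiv:2510.02583.

Tanvi Jain. 2020. Hadamard powers of rank two, doubly nonnegative matrices. arXiv:2004.03909.

Bronisław Knaster, Kazimierz Kuratowski, and Stefan Mazurkiewicz. 1929. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae*, 14:132–137.

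Nati Linial, Shahar Mendelson, Gideon Schechtman, and Adi Shraibman. 2007. Complexity measures of sign matrices. *Combinatorica*, 27(4):439–463.

László Lovász and Michael Saks. 1993. Communication complexity and combinatorial lattice theory. *Journal of Computer and System Sciences*, 47(2):322–349.

Shachar Lovett. 2016. Communication is bounded by root of rank. *Journal of the ACM*, 63(1).

Noam Nisan and Avi Wigderson. 1995. On rank vs. communication complexity. *Combinatorica*, 15(4):557–565.

Chirag Pabbaraju. 2026. Optimal unambiguous DNFs and Alon-Saks-Seymour. arXiv:2608.02533.

Thomas Rothvoss. 2014. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.

Noah Singer and Madhu Sudan. 2021. Point-hyperplane incidence geometry and the log-rank conjecture. arXiv:2101.09592.

Karl Stratos, Michael Collins, and Daniel Hsu. 2015. Model-based word embeddings from decompositions of count matrices. In *Proceedings of ACL-IJCNLP*, pages 1282–1291.

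Benny Sudakov and István Tomon. 2023. Matrix discrepancy and the log-rank conjecture. arXiv:2311.18524.

Mihalis Yannakakis. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466.
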